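\documentclass{article}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\id}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Ol}{\mathcal O_{\rm loc}}
\newcommand{\dg}{\mathfrak d}

\title{Local Relaxation Hierarchies in Any Dimension: Exponential Convergence for Stably Gapped Hamiltonians in the Trivial Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxations built from locally consistent marginals bound the ground state energy of a quantum spin system from below. Lin, Rivera Cardoso and Bondesan proved that the error per site decays exponentially with the level for weak perturbations of separable Hamiltonians on a chain. We lift the restrictions to one dimension and to weak coupling together. Consider a finite-range Hamiltonian on a box of $n$ sites in $\mathbb Z^D$. Assume that a uniformly gapped path joins it to a Hamiltonian with a product ground state, and that its gap survives all small perturbations of a sufficiently large fixed range. We prove that consistent marginals on cubes of side $t$ then give the energy per site up to $Ce^{-ct}$. The same bound holds for a semidefinite program of size only $ne^{\mathcal O(t)}$, so the total energy can be computed to precision $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$, without knowing the path. For sufficiently weak perturbations of gapped separable Hamiltonians, this program converges on every bounded-degree graph, at any prescribed exponential rate. For stably gapped Hamiltonians joined to the planar toric code, we prove that the cube hierarchy converges faster than every power of $t$. An example shows that the stability assumption cannot be dropped.
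\end{abstract}

\section{Introduction}

A variational calculation bounds the ground state energy $E_0$ of a many-body Hamiltonian from above, and certifying its accuracy requires a bound from below. One way to obtain such a bound is to minimise the energy over density matrices on small regions that agree on their overlaps, without asking that they come from a global state. This is a semidefinite program (SDP), and enlarging the regions gives a hierarchy of bounds \cite{KSDN24,LRB26}.

For regions of side $t$, the error per site is always $\mathcal O(1/t)$. The cost, however, is exponential in the volume of a region, so an efficient algorithm needs much faster convergence. Lin, Rivera Cardoso and Bondesan \cite[Theorem 3]{LRB26} proved an error $\mathcal O(e^{-t/8})$ for chains $H_0+\lambda V$, where $H_0$ is separable and gapped and $\lambda$ is small. They asked for extensions to strong interactions and to higher dimensions.

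Each extension meets an obstacle. At strong coupling, a spectral gap says that all excitations together cost some energy, whereas a local certificate has to assign a cost to each of them. In dimension $D\ge2$, a cube of side $\log(1/\epsilon)$ has a Hilbert space of superpolynomial dimension, so even exponential convergence does not by itself give polynomial time.

\subsection{Contributions and related work}

\paragraph{Exponential convergence at strong coupling.}
Theorem \ref{thm:main} proves exponential convergence in every dimension for Hamiltonians that lie in the phase of a product state and have a stable gap. No coupling has to be small, and translation invariance is not assumed. Proposition \ref{prop:example} shows that the gapped path alone does not suffice. For hierarchies graded by operator degree, Hastings \cite{Has22} showed that low levels reproduce low orders of perturbation theory, and convergence rates for Pauli Hamiltonians are studied in \cite{KLM26,ABRB26}.

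\paragraph{Polynomial time.}
The bound also holds for a weaker relaxation that only involves connected sets of $t$ sites, and this gives a polynomial time algorithm under the same assumptions. Bravyi, DiVincenzo and Loss \cite{BDL08} obtained polynomial time at weak coupling. Away from weak coupling, simulating a known gapped path as in \cite{Osb07} takes quasi-polynomial time. Our improvement comes from a sum of squares whose tails decay exponentially in the volume of their support. For real-time dynamics, tails of this kind were proved in \cite{MYLZ25}.

\paragraph{General graphs and topological order.}
Theorem \ref{thm:weak} treats weak coupling on all bounded-degree graphs, and contains \cite[Theorem 3]{LRB26} as a special case. Theorem \ref{thm:top} treats stably gapped Hamiltonians in the phases of certain stabiliser states, including the planar toric code. There we prove a superpolynomial rate only.

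\paragraph{Methods.}
From \cite{LRB26}, which builds on \cite{FP20}, we take the plan of rotating the ground state to a product vector, absorbing small terms into the on-site energy, and extending the relaxed functional to all operators. We also use the spectral flow \cite{HW05,BMNS12}, relative bounds as in \cite{BH11}, the circuit decomposition of \cite{HHKL18}, and the exponential ansatz of \cite{KT83}. Lemma \ref{lem:prop} is a version of Yarotsky's estimate for relatively bounded perturbations \cite[Theorem 2]{Yar06}, and its use of blocking and of the Schwarz lemma is his. The main additional steps are to reduce a stably gapped Hamiltonian to that setting, and to turn the resulting cluster expansion into a sum of squares.

\subsection{Organisation}

Section \ref{sec:sets} defines the relaxations. Section \ref{sec:results} states the results and outlines the argument, and Section \ref{sec:discussion} lists open questions. The theorems are proved in Appendix \ref{app}.

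\section{Locally consistent marginals and moments}\label{sec:sets}

We place qudits of dimension $d$ on the $n$ vertices $\Lambda$ of a graph. Except in Theorem \ref{thm:weak}, $\Lambda$ is a box in $\mathbb Z^D$ with nearest-neighbour edges, distances are measured in $\ell^\infty$, and $B_r(x)\subseteq\Lambda$ is the ball of radius $r$ around $x$. A Hamiltonian $H=\sum_xh_x$ has \emph{range} $R$ and \emph{strength} $J$ if $h_x$ is supported in $B_R(x)$ and $\|h_x\|\le J$. Having a \emph{gap} always includes having a unique ground state.

Let $\mathcal C$ be a family of sets of sites that is closed under taking subsets. Consistent density matrices $(\rho_X)_{X\in\mathcal C}$ define a linear functional $\omega(O)=\mathrm{Tr}(\rho_XO)$ on the span of the operators supported on members of $\mathcal C$. To see that $\omega$ is well defined, expand in a product basis containing $\id$.

\begin{definition}[Cube hierarchy]
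$\mathbb Y_t$ is the set of these functionals when $\mathcal C$ consists of the subsets of cubes of side $t$. We write $f_t^*=\min_{\omega\in\mathbb Y_t}\omega(H)$.
\end{definition}

The second hierarchy replaces large marginals by local moment matrices, of the kind used numerically in \cite{BP12}. Let $\mathcal V_{x,t}$ be the span of the operators supported on connected sets that contain $x$ and have at most $t/2$ sites.

\begin{definition}[Cluster moment hierarchy]
$\mathbb S_t$ is the set of these functionals when $\mathcal C$ consists of the subsets of connected sets of at most $t$ sites, subject to
\[
\omega(F^\dagger F)\ge0\qquad\text{for all }x\in\Lambda,\ F\in\mathcal V_{x,t}.
\]
We write $g_t^*=\min_{\omega\in\mathbb S_t}\omega(H)$.
\end{definition}

On a box, every constraint of $\mathbb S_t$ lives in a cube of side $t$. Hence
\begin{equation}\label{eq:order}
g_t^*\le f_t^*\le E_0 .
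\end{equation}
On a chain, both hierarchies coincide with the interval hierarchy of \cite{LRB26}.

\section{Convergence of the relaxations}\label{sec:results}

\subsection{Exponential convergence for stably gapped Hamiltonians}

Let $\Omega$ be a reference vector. We consider two conditions on $H$.
\begin{itemize}
\item[(P)] There is a termwise $C^1$ path $H(s)$, $0\le s\le1$, with gap at least $\Delta$, such that $H(0)$ has ground state $\Omega$ and $H(1)=H$. Both $H(s)$ and $\dot H(s)$ have range $R$ and strength $J$.
\item[(S)] $H+W$ has gap at least $\Delta/2$ for every $W$ of range $R_*$ and strength $\eta$.
\end{itemize}
Stability is required only at the endpoint of the path, and $\eta$ may be arbitrarily small.

\begin{theorem}\label{thm:main}
For all $D,R,J,\Delta$ there is an $R_*$, and for every $\eta>0$ there are $C,c>0$, such that the following holds. If $H$ satisfies {\rm(P)} with a product vector $\Omega$, and satisfies {\rm(S)}, then for all $t\ge(2R+1)^D$,
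\[
0\le\frac{E_0-f_t^*}{n}\le\frac{E_0-g_t^*}{n}\le Ce^{-ct}.
\]
The constants do not depend on $\Lambda$ or $d$.
\end{theorem}

The proof has three stages. First, we apply (S) to a truncation of the operator that counts excitations, and deduce that every excitation costs a fixed amount of energy. Second, we average this global inequality over cubes. After a circuit of constant depth, $H$ becomes a frustration-free Hamiltonian plus a remainder that is smaller than any power of the range of the circuit. Third, a cluster expansion absorbs the remainder. The outcome is an exact identity $H-E_0=\sum_jF_j^\dagger F_j$, in which the part of $F_j$ on a connected set decays exponentially with the size of that set.

\subsection{Weakly-interacting systems on bounded-degree graphs}

At weak coupling only the third stage is needed, and it does not use the geometry of $\mathbb Z^D$. Consider
\begin{equation}\label{eq:weak}
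H=\sum_ih_i+\lambda\sum_ev_e,\qquad\|h_i\|\le h_*,\quad\|v_e\|\le1,
\end{equation}
where each on-site term $h_i$ has ground energy $0$ and gap at least $1$, and $v_e$ acts on the edge $e$.

\begin{theorem}\label{thm:weak}
For all $\dg,h_*,c>0$ there are $\lambda_*,C>0$ such that, on every graph of degree at most $\dg$, the Hamiltonian \eqref{eq:weak} with $|\lambda|\le\lambda_*$ satisfies
\[
0\le\frac{E_0-g_t^*}{n}\le Ce^{-ct}\qquad\text{for all }t\ge2 .
\]
\end{theorem}

The case of a chain with $c=1/8$ is \cite[Theorem 3]{LRB26}.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main} or \ref{thm:weak}, with their parameters and $d$ fixed, $E_0$ can be computed from $H$ to additive error $\epsilon$ in deterministic time $\mathrm{poly}(n,1/\epsilon)$.
\end{corollary}

\begin{proof}
Parametrise $\omega$ by its values on a Hermitian product basis that contains $\id$ and is orthonormal for the normalised trace. Only $e^{\mathcal O(t)}$ connected sets of at most $t$ sites contain a given site. Thus $\mathbb S_t$ has $ne^{\mathcal O(t)}$ variables and constraints, with matrices of size $e^{\mathcal O(t)}$. At the maximally mixed state every moment matrix is the identity. The feasible set therefore contains a ball of radius $e^{-\mathcal O(t)}$ around this point, and lies in one of radius $ne^{\mathcal O(t)}$. Apply the ellipsoid method with $t=\mathcal O(\log(n/\epsilon))$.
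\end{proof}

\subsection{Topologically ordered phases}

The first two stages also work for some entangled reference vectors.

\begin{definition}\label{def:stab}
Let every site $x$ carry $k$ qubits and $k$ Pauli checks supported in $B_1(x)$, all checks commuting. Suppose that for every box $Q\subseteq\Lambda$, possibly empty, and every check at a site outside $Q$, some Pauli operator acts trivially on $Q$ and anticommutes with that check only. We call the unique common $+1$ eigenvector of the checks a \emph{stabiliser vacuum}.
\end{definition}

The planar toric code is an example. Take $D=k=2$ and the checks
\[
X_{x,1}X_{x,2}X_{x-e_1,1}X_{x-e_2,2},\qquad Z_{x,1}Z_{x,2}Z_{x+e_2,1}Z_{x+e_1,2},
\]
omitting factors outside $\Lambda$. Each check can be flipped alone by a string that runs to the boundary within its row, and also by one within its column. A box that misses a site misses its row or its column.

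\begin{theorem}\label{thm:top}
For all $D,R,J,\Delta$ there is an $R_*$, and for all $\eta,j>0$ there is a $C$, such that the following holds. If $H$ satisfies {\rm(P)} with a stabiliser vacuum $\Omega$, and satisfies {\rm(S)}, then $0\le(E_0-f_t^*)/n\le Ct^{-j}$ for all $t\ge2R+1$.
\end{theorem}

\subsection{A gapped path is not enough}

\begin{proposition}\label{prop:example}
For every $t\ge3$ there is a Hamiltonian on a square that satisfies {\rm(P)} with a product vector and with constants independent of $t$, and has $(E_0-f_t^*)/n\ge\frac12(t+1)^{-2}$.
\end{proposition}

\begin{proof}
Take a square of side $t+1$ with classical spins $s_x\in\{0,\pm1\}$. Each non-zero interior spin costs $1$. Each edge $xy$ of the boundary cycle costs $1$ unless $s_y=\varepsilon_{xy}s_x$, where $\varepsilon_{xy}=-1$ on one edge and $+1$ on the others. One marked boundary spin contributes $-1/2$ if it is non-zero. Every non-zero boundary configuration violates an edge, so the zero configuration is the ground state, with $E_0=0$ and gap at least $1/2$. Linear interpolation with $\sum_xs_x^2$ gives (P).

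A box with sides at most $t$ meets the boundary cycle in an arc, or not at all. Set its interior spins to $0$, and choose uniformly between the two non-zero assignments that satisfy all edges of the arc. These marginals are consistent and have energy $-1/2$.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

Within the trivial phase, stability of the gap can replace weak coupling as the reason why local relaxations are efficient. The constants in Theorem \ref{thm:main} come from several coarse-graining steps and we have not estimated them. It would be useful to relate $c$ to the correlation length.

We do not know whether the rate in Theorem \ref{thm:top} is exponential. Our cluster expansion uses commuting creation operators, which are not available for anyons. It is also open whether marginals on sets of $\mathcal O(\log(1/\epsilon))$ sites suffice in $D\ge2$ without moment constraints.

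\appendix
\section{Proofs of theorems}\label{app}

We write $\mathrm{tr}$ for the normalised trace and $\E_X(O)=\mathrm{tr}_{X^c}(O)\otimes\id_{X^c}$. Constants $C$ may change from line to line.

\subsection{Sums of squares with volume decay}

In this subsection the sites are grouped into \emph{cells}, which form the vertices of a graph of degree at most $\dg$. Sets are sets of cells unless stated otherwise. At most $(e\dg)^m$ connected sets of size $m$ contain a given cell.

\subsubsection{From a sum of squares to the hierarchy bound}

A \emph{$(\nu,w)$-decomposition} of $H$ is an identity $H-E_0=\sum_jF_j^\dagger F_j$ with $F_j=\sum_SF_{j,S}$. Here $F_{j,S}$ is supported on a connected set $S$ containing a root cell $b_j$, and
\[
\sum_{j:\,b_j=b}\Big(\sum_Se^{\nu|S|}\|F_{j,S}\|\Big)^2\le w\qquad\text{for every cell }b .
\]

\begin{lemma}\label{lem:trunc}
Let $H$ have a $(\nu,w)$-decomposition with $\nu\ge2$. Suppose that each term of $H$ is supported on a connected set of at most $k$ cells, and that every connected set of at most $k$ cells lies in a connected set of at most $t/2$ sites. Then $E_0-g_t^*\le nw(3e^{-\nu})^k$.
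\end{lemma}

\begin{proof}
Let $\omega\in\mathbb S_t$. The maps $\mathbb D_X=\prod_{b\in X}(1-\E_{b^c})\prod_{b\notin X}\E_{b^c}$ sum to the identity and have norm at most $2^{|X|}$. The operator $\mathbb D_XO$ is supported on $X$, and vanishes unless $X$ lies in the support of $O$. Call $X$ admissible if it lies in a connected set of at most $t$ sites, and define
\[
\hat\omega(O)=\sum_{X\text{ admissible}}\omega(\mathbb D_XO).
\]
For $O$ supported on $S$ we have $|\hat\omega(O)|\le3^{|S|}\|O\|$, and $\hat\omega(O)=\omega(O)$ if $S$ is admissible. Hence
\[
\omega(H)-E_0=\sum_j\sum_{S,S'}\hat\omega(F_{j,S}^\dagger F_{j,S'}).
\]
For fixed $j$, the terms with $|S|,|S'|\le k$ add up to $\omega(F^\dagger F)$ with $F\in\mathcal V_{x,t}$, where $x$ is any site of $b_j$. This is non-negative. The other terms have total modulus at most $(3e^{-\nu})^k(\sum_Se^{\nu|S|}\|F_{j,S}\|)^2$. Sum over $j$.
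\end{proof}

\subsubsection{Normal ordering and a unitary flow}

Fix a product vector $\Omega$. Let $p_S$ project onto $\Omega$ on $S$, and let $q_S=\id-p_S$. If a Hermitian $O$ is supported on $S$ and $O\Omega=0$, then $O=q_SOq_S$, so
\begin{equation}\label{eq:rel}
\pm O\preceq\|O\|\sum_{b\in S}q_b .
\end{equation}

The joint eigenspaces of the $q_b$ are labelled by the set $Z$ of excited cells. Let $\mathcal S$ be a family of sets that is closed under intersection and contains the whole system. For a vector $v$, let $v_S\otimes\Omega_{S^c}$ be its component on those $Z\ne\emptyset$ whose smallest superset in $\mathcal S$ is $S$. For Hermitian $O$, define
\begin{equation}\label{eq:normal}
\Gamma(v)=\sum_{S\in\mathcal S}|v_S\rangle\langle\Omega_S|\otimes\id_{S^c},\qquad
\mathcal N(O)=O-\langle\Omega,O\Omega\rangle-\Gamma(O\Omega)-\Gamma(O\Omega)^\dagger .
\end{equation}
We have $\Gamma(v)\Omega=v-\langle\Omega,v\rangle\Omega$ and $\Gamma(v)^\dagger\Omega=0$, so $\mathcal N(O)\Omega=0$. The map $\mathcal N$ is additive, and $\mathcal N(O)=O-E$ if $O\Omega=E\Omega$. If $O$ is supported on $S\in\mathcal S$, then so is $\mathcal N(O)$, and
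\[
\|\mathcal N(O)\|\le4\|O\|\cdot\#\{S'\in\mathcal S:S'\subseteq S\}.
\]
In the rest of this subsection $\mathcal S$ is the family of all sets. The operators $\Gamma(v)$ then commute with one another, because two of their summands either have disjoint supports or have product zero in both orders.

A \emph{graded interaction} $Y$ is a collection of operators $Y_{m,S}$, $m\ge1$, supported on non-empty connected sets $S$ with $|S|\le m$. We also write $Y$ for their sum. Set
\[
y_m=\max_b\sum_{S\ni b}\|Y_{m,S}\|,\qquad\|Y\|_\mu=\sup_m\,m^2e^{\mu m}y_m .
\]
For $\mu\ge0$ this gives $\sum_m\sum_{S\ni b}e^{\mu|S|}\|Y_{m,S}\|\le2\|Y\|_\mu$. Commutators are taken termwise over intersecting supports, adding the grades and uniting the supports. The quantity $y_m$ for $[Y,A]$ is then at most $2m\sum_{j+k=m}y_ja_k$.

\begin{lemma}\label{lem:flow}
Let $\mu\ge2$, $\beta\le1/56$ and $0\le s\le1$.
\begin{itemize}
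\item[(a)] Let $A(s)$ have continuous anti-Hermitian terms with $\|A(s)\|_{\mu-s}\le2\beta$, and let $\dot U_s=U_sA(s)$, $U_0=\id$. If $\|Y(0)\|_\mu<\infty$, the graded solution of $\dot Y=[Y,A]$ sums to $U_s^\dagger Y(0)U_s$, and $\|Y(s)-Y(0)\|_{\mu-s}\le56\beta\|Y(0)\|_\mu$.
\item[(b)] If $\|\Theta\|_\mu\le\beta$, there is such an $A$ with $U_1\Omega\propto e^\Theta\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The equation determines each grade from the lower ones. Put $y=\|Y(0)\|_\mu$, and assume inductively that $y_j(s)\le2yj^{-2}e^{-(\mu-s)j}$ for $j<m$. Since $\sum_{j+k=m}(jk)^{-2}\le7m^{-2}$, the change in grade $m$ is at most
\[
2m\cdot4\beta y\cdot7m^{-2}\int_0^se^{-(\mu-u)m}\,du\le56\beta y\,m^{-2}e^{-(\mu-s)m}.
\]
This closes the induction. All sums converge absolutely and uniformly, so the summed operators satisfy the same differential equation.

(b) We use a flow of Toda type \cite{Sym82}:
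\[
\dot Y=[Y,A],\qquad Y(0)=\Theta,\qquad A_{m,S}=q_SY_{m,S}\,p_S-p_SY_{m,S}^\dagger\,q_S .
\]
It is again solved grade by grade. Since $\|A_{m,S}\|\le\|Y_{m,S}\|$, the same induction gives $\|A(s)\|_{\mu-s}\le\|Y(s)\|_{\mu-s}\le2\beta$. Now $Y=U_s^\dagger\Theta U_s$, and $A\Omega=(Y-\zeta_s)\Omega$ with $\zeta_s=\langle\Omega,Y\Omega\rangle$. Therefore $\frac d{ds}U_s\Omega=(\Theta-\zeta_s)U_s\Omega$.
\end{proof}

\subsubsection{From a propagator expansion to a sum of squares}

We say that $H$ has an \emph{$\alpha$-expansion} if, for some $\tau>0$,
\begin{equation}\label{eq:exp}
e^{-\tau H}=\sum_IT_I,\qquad T_I=p_{I^c}\otimes\bigotimes_S\tilde T_S,\qquad\|\tilde T_S\|\le\alpha^{|S|}.
\end{equation}
Here $I$ runs over all sets and $S$ over the connected components of $I$. The operator $\tilde T_S$ acts on $S$ and depends only on $S$.

\begin{proposition}\label{prop:sos}
For all $\dg$ and $\nu\ge2$ there are $\alpha_0,C>0$ with the following property. Let
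\[
H=\sum_bq_b+\sum_S(P_S+V_S),\qquad0\preceq P_S\preceq J',\quad P_S\Omega=0,\quad\|V_S\|\le\alpha,
\]
where $J'\ge1$ and the terms are Hermitian and supported on connected sets with $|S|\le\dg+1$. If $H$ has an $\alpha$-expansion and $\alpha J'\le\alpha_0$, then it has a $(\nu,CJ')$-decomposition.
\end{proposition}

\begin{proof}
Set $\mu=2\nu+5$ and $\mu'=\mu+1+\log(e\dg)$. Constants depend only on $\dg$ and $\nu$.

\emph{Step 1: an eigenvector in exponential form.} Expand $e^{-m\tau H}\Omega=\sum T_{I_m}\cdots T_{I_1}\Omega$. View $(I_1,\dots,I_m)$ as a subset of the Cartesian product of the cell graph with the path $\{1,\dots,m\}$. A polymer is a non-empty connected subset $\pi$ of this graph, and two polymers are compatible if they are disjoint and not adjacent. In terms of the time slices $\pi_s$, set
\[
v_\pi=T_{\pi_m}\cdots T_{\pi_1}\Omega,\qquad\hat v_\pi=\langle\Omega,v_\pi\rangle+\Gamma(v_\pi).
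\]
Then $\hat v_\pi$ is supported on $\pi_m$, and $\|\hat v_\pi\|\le(2\alpha)^{|\pi|}$.

If $\pi$ runs over the components of $(I_1,\dots,I_m)$, the sets $\pi_s\cup\pi_{s+1}$ are disjoint and $T_{I_{s+1}}$ factorises across them. By induction on $s$, the vector $T_{I_s}\cdots T_{I_1}\Omega$ is therefore the tensor product of the vectors produced by the individual components on their slices $\pi_s$, with $\Omega$ elsewhere. Hence
\[
e^{-m\tau H}\Omega=\Xi\,\Omega,\qquad\Xi=\sum_{\text{compatible families}}\ \prod_\pi\hat v_\pi .
\]

We use the Koteck\'y--Preiss criterion in the following form \cite[Theorem 5.4]{FV17}. Suppose that weights $u\ge0$ satisfy $\sum_{\pi'}u(\pi')e^{|\pi'|}\le|\pi|$ for every $\pi$, where $\pi'$ runs over the polymers incompatible with $\pi$. Then, in the cluster series for the logarithm of the partition function with weights $u$, the terms covering a point $z$ have total modulus at most $\sum_{\pi\ni z}u(\pi)e^{|\pi|}$.

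For $u(\pi)=(2\alpha e^{\mu'})^{|\pi|}$ and small $\alpha_0$, this last sum is at most $C\alpha$ and the criterion holds. The $\hat v_\pi$ commute, so the formal cluster series for $\log\Xi$ converges in norm and its exponential is $\Xi$. Clusters that miss the last time slice give scalars. Any other cluster gives an operator supported on its spatial projection $S$, which is connected and no larger than the cluster. Grouping these by $S$, we get
\[
e^{-m\tau H}\Omega\propto\exp\Big(\sum_S\Theta_S\Big)\Omega,\qquad\|\Theta_S\|\le C\alpha|S|e^{-\mu'|S|},
\]
uniformly in $m$. Let $m\to\infty$ along a subsequence on which all $\Theta_S$ converge. The line spanned by $e^{-m\tau H}\Omega$ converges to an eigenline of $H$, so $e^\Theta\Omega$ is an eigenvector. Giving $\Theta_S$ the grade $|S|$, we have $\|\Theta\|_\mu\le C\alpha=:\beta$.

\emph{Step 2: positive terms.} Take $A$ and $U=U_1$ from Lemma \ref{lem:flow}(b). Since $\|H\|_\mu\le CJ'$, part (a) gives
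\[
U^\dagger HU=\sum_bq_b+\sum_SP_S+\sum_SW_S,\qquad\sum_{S\ni b}e^{(\mu-1)|S|}\|W_S\|\le C\alpha J',
\]
where the Hermitian operators $W_S$ include the $V_S$. The vector $\Omega$ is an eigenvector of $U^\dagger HU$, with eigenvalue $E$ say, and thus of $\sum_SW_S$. So $\sum_SW_S-E=\sum_S\tilde W_S$, where $\tilde W_S=\mathcal N(W_S)$ has norm at most $4\cdot2^{|S|}\|W_S\|$. For small $\alpha_0$ we have $c_b:=\sum_{S\ni b}\|\tilde W_S\|\le1$, and
\[
U^\dagger HU-E=\sum_b(1-c_b)q_b+\sum_SP_S+\sum_S\Big(\tilde W_S+\|\tilde W_S\|\sum_{b\in S}q_b\Big)=:\sum_SG_S .
\]
By \eqref{eq:rel}, $G_S\succeq0$. Since $G_S\Omega=0$, it follows that $E=E_0$. Our choice of $\mu$ gives
\begin{equation}\label{eq:G}
\sum_{S\ni b}|S|^4e^{2(\nu+1)|S|}\|G_S\|\le CJ'.
\end{equation}

\emph{Step 3: rotating back.} Put $F_S=UG_S^{1/2}U^\dagger$, so that $H-E_0=\sum_SF_S^\dagger F_S$. Then $F_S=Y(1)$ for the flow with generator $-A(1-s)$ and initial value $G_S^{1/2}$ in grade $|S|$. Lemma \ref{lem:flow}(a), with $\nu+1$ in place of $\mu$, gives $\|Y(1)\|_\nu\le2\|Y(0)\|_{\nu+1}$. Every support in $Y(1)$ contains $S$, so
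\[
\sum_{S'}e^{\nu|S'|}\|F_{S,S'}\|\le4|S|^2e^{(\nu+1)|S|}\|G_S\|^{1/2}.
\]
Choose any cell of $S$ as the root and apply \eqref{eq:G}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Cells are single sites until we introduce blocks. We write $N_X=\sum_{x\in X}q_x$ and $N=N_\Lambda$.

\subsubsection{Quasi-locality}

For a family $X=(X_x)_{x\in\Lambda}$ of operators, whose sum is also denoted by $X$, let
\[
\|X\|_{(k)}=\max_x\Big(\|X_x\|+\sup_{r\ge0}\,(1+r)^k\|X_x-\E_{B_r(x)}X_x\|\Big).
\]
We write $X=\Ol(\delta)$ if $\|X\|_{(k)}\le C_k\delta$ for every $k$. Up to the end of Lemma \ref{lem:coercive}, these constants depend only on $k,D,R,J,\Delta$. Afterwards they may also depend on $\eta$. Linear maps act on families termwise. If $X=\Ol(1)$, its truncation $X^{(\ell)}=(\E_{B_\ell(x)}X_x)_x$ is $\Ol(1)$, and $X-X^{(\ell)}=\Ol(\ell^{-j})$ for every $j$. We abbreviate the latter as $\Ol(\ell^{-\infty})$.

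We use three standard facts. The last two are Lieb--Robinson bounds; see \cite[Sections 3--5]{NSY19}.
\begin{itemize}
\item[(L1)] If $G=\Ol(\delta)$ and $X=\Ol(\delta')$, then $[G,X]=\Ol(\delta\delta')$.
\item[(L2)] Let $\dot U_s=iG_sU_s$ and $U_0=\id$, with $G_s=\Ol(1)$ Hermitian. For $|s|\le1$, conjugation by $U_s$ or $U_s^\dagger$ maps $\Ol(\delta)$ to $\Ol(\delta)$.
\item[(L3)] Let $G$ be the sum of a Hamiltonian of range $R$ and strength $J$ and one of range $r$ and strength $e^{-r}$. If $X=\Ol(\delta)$, then $\|e^{iuG}Xe^{-iuG}\|_{(k)}\le C_k\delta(1+|u|)^{C_k}$, uniformly in $r$.
\end{itemize}
By Duhamel's formula, if the generators of two evolutions as in (L2) differ by $\Ol(\delta)$, their actions on an $\Ol(1)$ family differ by $\Ol(\delta|s|)$.

We also recall the spectral flow \cite{HW05,BMNS12}. Fix a Schwartz function $\chi\ge0$ with $\int\chi=1$, $\chi(0)>0$ and Fourier transform supported in $(-\Delta/2,\Delta/2)$. For a path $H_s$ with gap at least $\Delta/2$, let $U_s$ be generated by
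\[
G_s=\int\chi(u)\int_0^ue^{ivH_s}\dot H_se^{-ivH_s}\,dv\,du .
\]
Then $U_s$ maps the ground state of $H_0$ to that of $H_s$, and differentiation gives
\begin{equation}\label{eq:spectral}
\frac d{ds}U_s^\dagger H_sU_s=U_s^\dagger\mathcal F_s(\dot H_s)U_s,\qquad\mathcal F_s(O)=\int\chi(u)e^{iuH_s}Oe^{-iuH_s}\,du .
\end{equation}
If $H_s$ is as in (L3) and $\dot H_s=\Ol(1)$, then $G_s=\Ol(1)$, and $\mathcal F_s$ maps $\Ol(\delta)$ to $\Ol(\delta)$.

From now on $U$ is the flow along the whole path in (P), and $K=U^\dagger HU-E_0$. Thus $K\succeq0$ and $K\Omega=0$.

\begin{lemma}\label{lem:regroup}
Let $X=\Ol(\delta)$ be Hermitian.
\begin{itemize}
\item[(a)] If $X\Omega=E\Omega$, then $X-E=\sum_{x,r}X_{x,r}$, where $X_{x,r}$ is Hermitian, is supported in $B_r(x)$, annihilates $\Omega$, and has norm at most $C_k\delta(1+r)^{-k}$ for every $k$. In particular $\pm(X-E)\preceq C\delta N$.
\item[(b)] If $X$ is also a sum of operators whose supports have diameter at most $\varrho$, then $X=\mathrm{tr}X+\sum_iV_i$ with $V_i$ Hermitian, supported in $B_\varrho(i)$, and $\|V_i\|\le C\delta$.
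\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $X_x=\sum_{r\ge0}(\E_{B_r(x)}-\E_{B_{r-1}(x)})X_x$, omitting the second term for $r=0$. Apply $\mathcal N$ to each piece, with $\mathcal S$ the family of boxes. This increases norms by a factor at most $C(1+r)^{2D}$. Then sum \eqref{eq:rel}.

(b) Order the sites and put $V_i=\E_{\{j\le i\}}(1-\E_{i^c})X$. The sum telescopes to $X-\mathrm{tr}X$. Only terms acting on $i$ contribute to $V_i$, which gives its support. Finally, $\|V_i\|\le\sum_x\|(1-\E_{i^c})X_x\|\le C\|X\|_{(D+1)}$.
\end{proof}

\begin{lemma}\label{lem:circuit}
For every $\ell\ge1$ there is a unitary $\mathcal U_\ell$ with $\mathcal U_\ell^\dagger H\mathcal U_\ell-U^\dagger HU=\Ol(\ell^{-\infty})$, such that conjugation by $\mathcal U_\ell$ or $\mathcal U_\ell^\dagger$ enlarges supports by a distance at most $2^{D+3}\ell$.
\end{lemma}

\begin{proof}
We adapt the idea of \cite{HHKL18}. Truncate the generator of $U$ at radius $\ell$, and call the result $G$. Fix a direction $a$. Let $G'$ consist of the terms centred farther than $\ell$ from the hyperplanes $x_a\in\frac12+8\ell\mathbb Z$, and let $U'_s$ be its evolution. The evolution under $G$ is $U_s'U_s''$, where $U_s''$ is generated by $(U_s')^\dagger(G-G')U_s'$. Truncate this generator at radius $\ell$ to get $G''$. No term of $G'$ crosses the hyperplanes, and no term of $G''$ crosses their translates by $4\ell$. If no term of $G$ crosses some other hyperplane, the same holds for $G'$ and $G''$, because $U'_s$ factorises across it.

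Repeat this on both factors, for each direction in turn. We obtain $2^D$ factors, each a tensor product over cubes of side $8\ell$, and let $\mathcal U_\ell$ be their product. All generators are $\Ol(1)$ uniformly in $\ell$. There are boundedly many truncations, and each changes a generator by $\Ol(\ell^{-\infty})$. Duhamel's formula and (L2) give the error bound.
\end{proof}

\subsubsection{Stability gives an energy cost per excitation}

\begin{lemma}\label{lem:coercive}
There are $R_*$ and $c_0\in(0,1]$, depending only on $D,R,J,\Delta$, such that {\rm(P)} and {\rm(S)} imply $K\succeq\gamma N$ with $\gamma=\frac12c_0\min(\eta,e^{-R_*})$.
\end{lemma}

\begin{proof}
Let $W=(UNU^\dagger)^{(R_*)}$, which has range $R_*$ and strength $1$. Consider $H_s=H-sW$ for $0\le s\le s_*=\min(\eta,e^{-R_*})$. By (S), this path has gap at least $\Delta/2$. Moreover (L3) applies and $W=\Ol(1)$, both uniformly in $R_*$.

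Let $U_s$ be $U$ followed by the spectral flow of this path. Set $K_s=U_s^\dagger H_sU_s-E_s$, where $E_s$ is the ground state energy of $H_s$. Then $K_s\succeq0$, $K_s\Omega=0$ and $K_0=K$. Since $s\le1/R_*$, we have $W-U_sNU_s^\dagger=\Ol(1/R_*)$. Equation \eqref{eq:spectral} therefore gives
\[
-\dot K_s=\int\chi(u)\,e^{iuK_s}Ne^{-iuK_s}\,du+X_s+\dot E_s,\qquad X_s=\Ol(1/R_*).
\]
Both $\dot K_s$ and the integral annihilate $\Omega$. Hence so does $X_s+\dot E_s$, and Lemma \ref{lem:regroup}(a) gives $X_s+\dot E_s\succeq-CN/R_*$.

The integrand is positive for every $u$. For $|u|\le1$, the operator $e^{iuK_s}Ne^{-iuK_s}-N$ is $\Ol(|u|)$ and annihilates $\Omega$, so it is at least $-C|u|N$. The contribution of small $u$ thus bounds the integral below by $c_0N$, with $c_0>0$ independent of $R_*$. Choose $R_*$ so large that $-\dot K_s\succeq c_0N/2$. Then
\[
K=K_{s_*}-\int_0^{s_*}\dot K_s\,ds\succeq\tfrac12c_0s_*N.\qedhere
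\]
\end{proof}

\subsubsection{Reduction to a relatively bounded perturbation}

We localise the inequality $K\succeq\gamma N$ by averaging over windows, in the spirit of \cite{Kna88}. For a cube $Q\subset\mathbb Z^D$ of side $\ell$ that meets $\Lambda$, let $\Phi_Q(O)=\langle\Omega_{Q^c}|O|\Omega_{Q^c}\rangle\otimes\id_{Q^c}$. These maps have two properties:
\begin{itemize}
\item[($\Phi$1)] $\Phi_Q$ is positive and unital. It fixes $q_y$ for $y\in Q$ and sends the other $q_y$ to $0$.
\item[($\Phi$2)] $\Phi_Q$ fixes the operators supported in $B_r(x)$ whenever $B_{r+1}(x)\subseteq Q$.
\end{itemize}
Write $K=\sum K_{x,r}$ by Lemma \ref{lem:regroup}(a). From \eqref{eq:rel} and ($\Phi$1), we get $\pm\Phi_Q(K_{x,r})\preceq\|K_{x,r}\|N_{Q\cap B_r(x)}$. Exactly $\ell^D$ cubes contain $x$, so
\[
Y_{x,r}:=K_{x,r}-\ell^{-D}\sum_Q\Phi_Q(K_{x,r})=\ell^{-D}\sum_Q\big(1_{x\in Q}\,K_{x,r}-\Phi_Q(K_{x,r})\big).
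\]
A summand vanishes if $Q$ misses $B_r(x)$ or contains $B_{r+1}(x)$. At most $C(1+r)^D\ell^{D-1}$ cubes remain. Hence $\pm Y_{x,r}\preceq y_rN_{B_r(x)}$, with $y_r\le C_k\ell^{-1}(1+r)^{-k}$ for every $k$. For large $\ell$, the numbers $c_i=\gamma/2-\sum_{x,r:\,i\in B_r(x)}y_r$ are therefore non-negative. Since $\ell^{-D}\sum_Q\Phi_Q(N)=N$,
\begin{equation}\label{eq:local}
K=\frac\gamma2N+\sum_ic_iq_i+\ell^{-D}\sum_Q\Phi_Q(K-\gamma N)+\sum_{x,r}\big(Y_{x,r}+y_rN_{B_r(x)}\big).
\end{equation}
Every summand is positive. Each of them annihilates $\Omega$, because $K$ does.

\begin{lemma}\label{lem:normalform}
For all $\kappa$ and $M_0$ there is an integer $M\ge M_0$, independent of $\Lambda$ and $d$, and a unitary $\mathcal U$ such that $\mathcal U^\dagger H\mathcal U=\frac\gamma2H'+\mathrm{const}$, where
\begin{equation}\label{eq:form}
H'=N+\sum_x(P_x+V_x),\qquad0\preceq P_x\preceq M,\quad P_x\Omega=0,\quad\|V_x\|\le M^{-\kappa},
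\end{equation}
and $P_x,V_x$ are Hermitian and supported in $B_M(x)$. Conjugation by $\mathcal U$ or $\mathcal U^\dagger$ enlarges supports by a distance at most $M$.
\end{lemma}

\begin{proof}
Assign each cube $Q$ to a site of $Q\cap\Lambda$. Let $\frac\gamma2P_x$ collect the terms at $x$ in the three sums of \eqref{eq:local}, leaving out those with $r>\ell$. The map $\Phi_Q$ does not enlarge supports, and its image is supported in $Q$, so $P_x$ is supported in $B_\ell(x)$. Also $\|\Phi_Q(K)\|\le C\ell^D$, so $\|P_x\|\le C\ell^D$.

Take $\mathcal U=\mathcal U_\ell$. The operator $\mathcal U^\dagger H\mathcal U-E_0-\frac\gamma2(N+\sum_xP_x)$ is a sum of terms of diameter at most $C\ell$. By Lemma \ref{lem:circuit} and the decay of $y_r$, it is also $\Ol(\ell^{-\infty})$. Lemma \ref{lem:regroup}(b) writes it as a constant plus $\frac\gamma2\sum_xV_x$, with $V_x$ of range $C\ell$ and $\|V_x\|\le C_j\ell^{-j}$ for every $j$. Set $M=\ell^{D+1}$ and take $\ell$ large.
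\end{proof}

\subsubsection{Propagator expansion and hierarchy bound}

The cells are now \emph{blocks}, the non-empty intersections of $\Lambda$ with the cubes of a grid of spacing $L$. Two blocks are adjacent if their grid positions are at $\ell^\infty$ distance $1$, so $\dg=3^D-1$. Let $b^+$ and $b^{++}$ be the unions of the blocks within grid distance $1$ and $2$ of $b$. Put
\[
\xi=D(D+3),\qquad a=6^D(\xi+4),\qquad\kappa=a+\xi+1 .
\]

\begin{lemma}\label{lem:prop}
Let $M$ be large enough, depending only on $D$. There is an $L$ with $2M<L\le M^{D+3}$ such that every $H'$ of the form \eqref{eq:form} has an $M^{-\xi-3}$-expansion in blocks of side $L$.
\end{lemma}

\begin{proof}
Let $\theta=1/(2M(2M+1)^D)$, and let $k$ be the least integer with $(1+\theta)^k\ge M^a$. Set
\[
\delta=(1+\theta)^{-k},\qquad\tau=2\log(1/\delta),\qquad L=2Mk+1 .
\]
Then $k=\mathcal O(M^{D+1}\log M)$ and $1/\delta\le2M^a$. For large $M$ we thus have $L\le M^{D+3}$ and
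\begin{equation}\label{eq:small}
\tau L^D\delta^{-1}M^{-\kappa}\le1 .
\end{equation}
Define the on-site Hamiltonian $H_\emptyset=N+M\sum_xN_{B_M(x)}$, and let $\phi_x=MN_{B_M(x)}-P_x$. Then $0\preceq\phi_x\preceq MN_{B_M(x)}$ and $\phi_x\Omega=0$. For sets of blocks $X$ and $I$, put
\[
H_X=H_\emptyset+\sum_{x:\,B_M(x)\subseteq X}(V_x-\phi_x),\qquad
T_I=\sum_{X\subseteq I}(-1)^{|I\setminus X|}e^{-\tau H_X}p_{X^c}.
\]
M\"obius inversion gives $e^{-\tau H'}=\sum_IT_I$. A ball $B_M(x)$ meets only pairwise adjacent blocks, so $T_I$ factorises as in \eqref{eq:exp}. It remains to bound $\|T_I\|$.

\emph{Splitting $T_I$.} Choose $I'\subseteq I$ in one residue class modulo $6$, with $|I'|\ge|I|/6^D$. The sets $b^{++}$, $b\in I'$, are disjoint, and no ball $B_M(x)$ meets two of them. Introduce a complex variable $z_b$ for each $b\in I'$. Set $z_x=z_b$ if $B_M(x)$ meets $b^{++}$, and $z_x=1$ if there is no such $b$. For $\sigma\subseteq I'$ define
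\[
H_{X,\sigma}(z)=H_\emptyset+\sum_{x:\,B_M(x)\subseteq X}(z_x^kV_x-z_x\phi_x)+\frac12\sum_{b\in\sigma}p_{b^{++}} .
\]
For each partition $I'=I_1\sqcup I_2\sqcup I_3$, consider the entire function
\[
F(z)=\sum_{X\subseteq I}\ \sum_{I_3\subseteq\sigma\subseteq I_2\cup I_3}(-1)^{|I\setminus X|+|\sigma\setminus I_3|}\,e^{-\tau H_{X,\sigma}(z)}\,p_{X^c}\prod_{b\in I_1}p_{b^+}\prod_{b\in I_2\cup I_3}q_{b^+}.
\]
The values $F(1,\dots,1)$ sum over the partitions to $T_I$. Indeed, for fixed $I_1$ the terms with $\sigma\ne\emptyset$ cancel in the sum over $I_3$, and then $p_{b^+}+q_{b^+}=\id$.

\emph{A bound on a polydisc.} Let $|z_b|\le1+\theta$ for all $b$. By the choice of $\theta$, the Hermitian part of $H_\emptyset-\sum z_x\phi_x$ is at least $N/2\succeq\frac12\sum_{b\in\sigma}q_{b^{++}}$. By \eqref{eq:small}, the terms $z_x^kV_x$ have total norm at most $|I|/\tau$. So the Hermitian part of $H_{X,\sigma}(z)$ is at least $|\sigma|/2-|I|/\tau$, and
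\begin{equation}\label{eq:disc}
\|F(z)\|\le(4e)^{|I|}\delta^{|I_3|}.
\end{equation}

\emph{Order of vanishing.} We claim that $z_b^k$ divides $F$ for each $b\in I_1\cup I_2$. Expand the exponentials into words in the terms of $H_{X,\sigma}(z)$. A word of degree less than $k$ in $z_b$ contains no $V_x$, and fewer than $k$ factors $\phi_x$, with $B_M(x)$ meeting $b^{++}$. Its other factors commute with every $q_y$, $y\in b^{++}$. Follow the set $Z$ of excited sites as the word acts. Since $\phi_x=q_{B_M(x)}\phi_xq_{B_M(x)}$, the set $Z$ meets $B_M(x)$ both before and after $\phi_x$ acts. Consequently
\[
\min(L,\mathrm{dist}(b,Z))\qquad\text{and}\qquad\min(L,\mathrm{dist}(b^+,Z)),
\]
which depend only on $Z\cap b^{++}$, stay within $2M(k-1)$ of their initial values.

If $b\in I_1$, the first quantity starts at $L$ and stays above $2M$. The word therefore gives zero if it contains a $\phi_x$ whose ball meets $b$. Also $p_bp_{b^+}=p_{b^+}$. So these words contribute equally whether or not $b\in X$, and they cancel. If $b\in I_2$, the second quantity starts at $0$ and stays below $L$, so $Z$ always meets $b^{++}$. The word then gives zero if it contains $p_{b^{++}}$, and the contributions with $b\in\sigma$ and $b\notin\sigma$ cancel. This proves the claim.

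Apply the maximum principle to $F(z)/\prod_{b\in I_1\cup I_2}z_b^k$. With \eqref{eq:disc}, it gives $\|F(1,\dots,1)\|\le(4e)^{|I|}\delta^{|I'|}$. There are at most $3^{|I|}$ partitions, so
\[
\|T_I\|\le\big(12e\,\delta^{1/6^D}\big)^{|I|}\le\big(12e\,M^{-\xi-4}\big)^{|I|}.\qedhere
\]
\end{proof}

We can now finish. Take $H'$ from Lemma \ref{lem:normalform}, with $M_0\ge R$ large. Write $N=\sum_bq_b+\sum_b(N_b-q_b)$, where $N_b-q_b$ is positive and annihilates $\Omega$. Group all terms according to the set $S$ of blocks that they meet. This puts $H'$ in the form of Proposition \ref{prop:sos}, with
\[
\|P_S\|\le L^D(1+2^DM)\le M^{\xi+2}=:J',\qquad\|V_S\|\le(2L)^DM^{-\kappa}\le M^{-\xi-3}=:\alpha .
\]
Since $\alpha J'=1/M$, Lemma \ref{lem:prop} and Proposition \ref{prop:sos} give a $(3^{D+1},C)$-decomposition of $H'$.

Conjugation by $\mathcal U$ enlarges each support $S$ at most to $S^+=\bigcup_{b\in S}b^+$, which has at most $3^D|S|$ blocks. Hence $H$ has a $(3,C)$-decomposition. For any connected set $S$ of blocks, $S^+$ is a connected set of at most $(3L)^D|S|$ sites. Lemma \ref{lem:trunc} therefore applies with $k=\lfloor t/(2(3L)^D)\rfloor$ once $k\ge2^D$, and gives $E_0-g_t^*\le Cne^{-k}$. For the remaining $t$ we use $E_0-g_t^*\le2Jn$ and enlarge $C$. Together with \eqref{eq:order}, this proves Theorem \ref{thm:main}. \qed

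\subsection{Proof of Theorem \ref{thm:weak}}

The cells are the sites, and $\Omega$ is the ground state of $\sum_ih_i$. Group the Dyson series in $\lambda$ according to the set $F$ of edges that occur, and let $\Lambda_F$ be the set of their endpoints:
\[
e^{-\tau H}=\sum_FG_F\otimes\bigotimes_{i\notin\Lambda_F}\big(p_i+q_ie^{-\tau h_i}\big),\qquad\|G_F\|\le(e^{\tau|\lambda|}-1)^{|F|}.
\]
The operator $G_F$ factorises over the components of $F$. Expanding the last product gives \eqref{eq:exp} with
\[
\tilde T_S=\sum_{F:\,\Lambda_F\subseteq S}G_F\otimes\bigotimes_{i\in S\setminus\Lambda_F}q_ie^{-\tau h_i}.
\]
If $e^{\tau|\lambda|}-1\le e^{-2\tau}$, then $\|\tilde T_S\|\le\alpha^{|S|}$ with $\alpha=2^{\dg/2}e^{-\tau}$, because $|\Lambda_F|\le2|F|$.

Let $\nu=2c+2$ and $J'=\max(1,h_*)$. Choose $\tau$ so that $\alpha J'\le\alpha_0$. Then choose $\lambda_*\le\alpha$ with $e^{\tau\lambda_*}-1\le e^{-2\tau}$. Proposition \ref{prop:sos} applies with $P_i=h_i-q_i$ and $V_e=\lambda v_e$. For $t\ge4$, Lemma \ref{lem:trunc} with $k=\lfloor t/2\rfloor$ gives $E_0-g_t^*\le Cne^{-2ck}$. The cases $t=2,3$ follow by enlarging $C$. \qed

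\subsection{Proof of Theorem \ref{thm:top}}

Now $p_X$ projects onto the states that satisfy all checks at sites of $X$. As before, $q_x=\id-p_x$ and $N_X=\sum_{x\in X}q_x$. The derivation of Lemma \ref{lem:coercive} and of \eqref{eq:local} used the product structure in three places. We supply a replacement for each.

\emph{Inequality \eqref{eq:rel} for a box $Q$.} By Definition \ref{def:stab}, the range of $p_Q$ is spanned by vectors $f\Omega$, where $f$ is a Pauli operator acting trivially on $Q$. If a Hermitian $O$ is supported in $Q$ and $O\Omega=0$, it follows that $Op_Q=0$. Hence $\pm O\preceq\|O\|N_Q$.

\emph{The map $\Gamma$.} For each non-empty set $Z$ of checks, choose a ball $B_Z$ of least radius that supports a Pauli operator $f_Z$ flipping exactly $Z$. Let $B'_Z$ be this ball with its radius increased by one, so that it contains the sites of $Z$. In \eqref{eq:normal}, use
\[
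\Gamma(v)=\sum_Z\langle f_Z\Omega,v\rangle\,f_Z\,p_{B'_Z}.
\]
Again $\Gamma(v)\Omega=v-\langle\Omega,v\rangle\Omega$ and $\Gamma(v)^\dagger\Omega=0$. Terms with the same ball have orthogonal ranges, so their sum has norm at most $\|v\|$. If $O$ is supported in $B_r(x)$, a ball contributing to $\Gamma(O\Omega)$ has radius at most $r$ and centre within $2r+2$ of $x$. Thus $\mathcal N(O)$ is supported in $B_{3r+4}(x)$ and has norm at most $C(1+r)^{D+1}\|O\|$. This suffices for Lemma \ref{lem:regroup}(a).

\emph{The maps $\Phi_Q$.} Let $Q^r$ be the set of sites within distance $r$ of $Q$. For each check at distance $r\ge1$ from $Q$, choose a Pauli operator that flips it alone and acts trivially on $Q^{r-1}$. For a set $Z$ of checks outside $Q$, let $u_Z$ be the product of these operators. Let $\Pi_Z$ project onto the states whose violated checks outside $Q$ are exactly $Z$. Then
\[
\Phi_Q(O)=\sum_Z\Pi_Z\,u_Z^\dagger O\,u_Z\,\Pi_Z
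\]
satisfies ($\Phi$1) and ($\Phi$2). Suppose that $O$ is supported in $Q^r$. Conjugation by Pauli operators preserves this support. The checks at distance at least $r+2$ from $Q$, and the operators chosen to flip them, act trivially on $Q^r$ and drop out of the sum. So $\Phi_Q(O)$ is supported in $Q^{r+2}$.

Therefore Lemma \ref{lem:coercive} and \eqref{eq:local} hold. Fix one admissible $\ell$, depending only on the parameters. A non-zero $\Phi_Q(K_{x,r})$ has $B_r(x)\cap Q\ne\emptyset$, and so is supported in $Q^{2r+2}$. Assigning each cube to one of its sites, we can thus read \eqref{eq:local} as $K=\sum_xP_x$, with $P_x\succeq0$ and $P=\Ol(1)$.

For $r\ge R$, let $\tilde P=(UPU^\dagger)^{(r)}$. Its terms are positive and supported in balls of radius $r$. The operator $X=H-E_0-\tilde P$ is $\Ol(r^{-\infty})$ and is a sum of terms of diameter at most $2r$. In particular $|\mathrm{tr}X|\le C_jnr^{-j}$. For $t\ge4r+1$ and $\omega\in\mathbb Y_t$, Lemma \ref{lem:regroup}(b) now gives
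\[
\omega(H)-E_0=\omega(\tilde P)+\omega(X)\ge-C_jnr^{-j}.
\]
Take $r=\lfloor(t-1)/4\rfloor$, and enlarge $C_j$ to cover small $t$. \qed

\end{document}
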